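# Majorization-Minimization with a Fixed Number of Probes for Hyperparameter Estimation: Convergence and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes estimation of $p$ hyperparameters from $m$ measurements leads to an objective containing the log-determinant of an $m\times m$ matrix. Buser, Chung, Díaz and Saibaba minimize it through Monte Carlo approximations of a majorant (the M³C method). They prove that accumulation points are stationary with high probability, provided the number of probe vectors grows superquadratically. We add a linear and a proximal term to their surrogate. Under the same assumptions, any fixed number of probes, even one, then gives stationarity with probability one, together with a convergence rate. With $\lceil\sqrt{\min\{p,m\}}\,\rceil$ probes, the rate is within an absolute constant of the standard bound for exact majorization-minimization. For normalized problems with initial gap $\Delta$, an $\epsilon$-stationary point costs $O(m\sqrt{\min\{p,m\}}\,\Delta/\epsilon^2)$ matrix-free queries. We prove a matching lower bound for all randomized algorithms when $p\ge C\log m$, over a polynomial range of accuracies.

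**Key words.** hyperparameter estimation, majorization-minimization, trace estimation, variance reduction, query complexity

**MSC codes.** 65F22, 65C05, 90C26, 68Q17

## 1. Introduction

In a Bayesian inverse problem, an unknown $x$ is inferred from data $b\in\mathbb R^m$ through a model that is often only partly known. We consider the linear Gaussian model
$$b\mid x,\theta\sim\mathcal N(A(\theta)x,R(\theta)),\qquad x\mid\theta\sim\mathcal N(\mu_x,Q(\theta)),\qquad \theta\sim\pi .$$
The hyperparameters $\theta\in\Theta\subset\mathbb R^p$ may enter the covariances (Case I of [1]), the forward operator (Case II), or both. Maximizing their marginal posterior is expensive because it involves a large log-determinant.

The M³C method of Buser, Chung, Díaz and Saibaba [1] is a majorization-minimization (MM) scheme. It bounds the log-determinant by a trace, and at iteration $t$ it estimates that trace with $N_t$ random probes, each costing one linear solve. The main theorem of [1, §4.2.3] says that all accumulation points are stationary with probability at least $1-\delta$. It gives no rate, and its hypothesis forces
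$$N_t\ge 32\,m\,\varepsilon_t^{-2}\ln(2/\delta)\qquad\text{for a summable sequence }(\varepsilon_t).$$
This exceeds $m$ as soon as $\varepsilon_t\le1$, although $m$ coordinate probes would give the trace exactly. The experiments in [1] use a fixed $N_t$ between 16 and 100. This paper provides guarantees for a fixed number of probes.

**Our Approach and Contributions.** We carry a running estimate of the gradient of the log-determinant and use it to correct the slope of the sampled surrogate. Write $\bar p=\min\{p,m\}$.

1. Under the assumptions of [1], and for every fixed number $N$ of probes with $1\le N\le m$, all accumulation points are almost surely stationary (Theorem 4.4). Each surrogate takes at most $3N$ solves to build, and one projected gradient step suffices as the inner solver. Some change to M³C is needed for this conclusion (Example 2.1).
2. The expected squared stationarity residuals have a finite sum. For $N\ge\sqrt{\bar p}$, our bound on this sum is at most 18 times the standard bound for exact MM, which uses $m$ solves per surrogate. Convergence is linear under a Polyak–Łojasiewicz condition.
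3. On a normalized class, the resulting cost $O(m\sqrt{\bar p}\,\Delta/\epsilon^2)$ is optimal among all randomized matrix-free algorithms, in the parameter range of Theorem 4.5.

On the same class, standard estimates give $m^2\bar p\,\Delta/\epsilon^4$ for stochastic gradient descent with Hutchinson probes and $m^2\Delta/\epsilon^2$ for exact MM. Finite-sum variance reduction over coordinate probes gives $m^{3/2}\Delta/\epsilon^2$.

Section 2 gives background, Section 3 the method, Section 4 the analysis, and Section 5 the conclusions.

**Related work.** Sample average approximation with fixed probes [2, 3, 4] solves a perturbed problem. Stochastic MM and EM methods can use bounded samples by averaging with vanishing weights [5, 6], but they do not retain the deterministic rate. Variance reduction for spectral sums appears in [7].

Our upper bound builds on known devices. The recursive estimator is that of SARAH and SPIDER [8, 9]; its analogue for traces is dynamic trace estimation [10, 11]. Linear corrections of sampled subproblems appear in [12, 13]. The closest complexity result is by Oko, Akiyama, Murata and Suzuki [14]. For an average of $n$ $L$-smooth functions whose Hessians differ by at most $\zeta$, they obtain $\widetilde O(n+(L+\zeta\sqrt n)\Delta/\epsilon^2)$, with a lower bound for linear-span methods. Here coordinate probes can have $\zeta$ of order $m$, while Rademacher probes have $n=2^m$. We combine the two kinds of probes. Lower bounds for finite sums do not transfer, since one matrix-vector product can involve every row.

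Our lower bound uses chains of hidden vectors, as in [15, 16], and nests them to keep the dimension small. Other recursive constructions have recently been used in fixed dimension [17, 18]. Swartworth and Woodruff [19, Appendix A] showed that the rank of a random projection is hard to learn from matrix-vector products. We prove and use a version for many matrices at once.

## 2. Background

Vector norms are Euclidean, and matrix norms are spectral unless marked otherwise.

### 2.1. Hierarchical Bayesian Inverse Problems

Let $\Psi(\theta)=A(\theta)Q(\theta)A(\theta)^\top+R(\theta)$. Up to a constant, the negative log marginal posterior is
$$\mathcal F(\theta)=\Phi(\theta)+\tfrac12\log\det\Psi(\theta),\qquad \Phi(\theta)=-\log\pi(\theta)+\tfrac12\|A(\theta)\mu_x-b\|^2_{\Psi(\theta)^{-1}} .$$
We write $\mathcal F^*=\min_\Theta\mathcal F$. As in [1], $\Phi$ is evaluated without sampling and linear solves are treated as exact.

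### 2.2. Stochastic Trace Estimation

A Rademacher vector $w\in\{\pm1\}^m$ satisfies $\mathbb E\,w^\top Bw=\operatorname{tr}B$ and $\operatorname{Var}(w^\top Bw)\le2\|B\|_F^2$; see [20], applied to the symmetric part of $B$. Define $\gamma(\theta;w)\in\mathbb R^p$ by
$$\gamma_j(\theta;w)=\tfrac12\,w^\top\Psi(\theta)^{-1}\partial_j\Psi(\theta)\,w .$$
The gradient $\gamma(\theta)$ of $\frac12\log\det\Psi(\theta)$ then has two representations,
$$\gamma(\theta)=\mathbb E\,\gamma(\theta;w)=\sum_{i=1}^m\gamma(\theta;e_i),\tag{2.1}$$
where the $e_i$ are the coordinate vectors.

### 2.3. The M³C Method

Let $\Psi_t=\Psi(\theta_t)$. Concavity of the log-determinant gives the majorant
$$\mathcal F(\theta)\le\mathcal G(\theta\mid\theta_t):=\Phi(\theta)+\tfrac12\log\det\Psi_t+\tfrac12\operatorname{tr}\big(\Psi_t^{-1}(\Psi(\theta)-\Psi_t)\big).\tag{2.2}$$
M³C draws Rademacher vectors $w_1,\dots,w_{N_t}$ and takes $\theta_{t+1}$ to be a minimizer over $\Theta$ of
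$$\widehat{\mathcal G}_t(\theta)=\Phi(\theta)+\frac1{2N_t}\sum_{i=1}^{N_t}w_i^\top\Psi_t^{-1}\Psi(\theta)w_i .\tag{2.3}$$

**Example 2.1 (Bounded samples do not suffice for M³C).** Let $\Theta=[-\frac12,\frac12]$, $\Phi(\theta)=2\theta^2$ and $\Psi(\theta)=\left(\begin{smallmatrix}1&\theta\\\theta&1\end{smallmatrix}\right)$. Then $\mathcal F'(\theta)=4\theta-\theta/(1-\theta^2)$, so the only stationary point is $0$. With probability $2^{-N_t}$, all probes at step $t$ equal $\pm(1,1)^\top$. In that case $\theta_{t+1}=-1/(4+4\theta_t)\le-1/6$. For fresh probes and bounded $N_t$, this happens infinitely often almost surely. Hence there is almost surely a nonstationary accumulation point.

## 3. Majorization-Minimization with a Tracked Gradient

### 3.1. The Tracked M³C Method

Fix $N_t=N\in\{1,\dots,m\}$ and let $K=\lceil m/N\rceil$. We maintain an estimate $v_t$ of $\gamma(\theta_t)$. Random probes estimate the change of $\gamma$ between iterates. Meanwhile, the coordinate sum in (2.1) is accumulated at an earlier iterate over $K$ iterations, and is then used to remove old errors. The constants $\rho$ and $\Lambda$ are given in (4.3).

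**Algorithm 3.1 (Tracked M³C).** Given $\theta_0\in\Theta$, repeat the following for $t=0,1,2,\dots$

1. Draw fresh Rademacher vectors $w_1,\dots,w_N$, and let $\widehat\gamma_t(\cdot)=\frac1N\sum_i\gamma(\cdot\,;w_i)$.
2. If $t=0$, set $v_0=\gamma(\theta_0)$ (*exact start*) or $v_0=\widehat\gamma_0(\theta_0)$ (*sampled start*). Otherwise set $v_t=v_{t-1}+\widehat\gamma_t(\theta_t)-\widehat\gamma_t(\theta_{t-1})$.
3. If $t$ is a positive multiple of $K$, replace $v_t$ by $v_t+\gamma(\theta_{t-K})-v_{t-K}$.
4. Accumulate up to $N$ further terms of the sum (2.1) for $\gamma(\theta_{K\lfloor t/K\rfloor})$.
5. Form the surrogate
$$\widetilde{\mathcal G}_t(\theta)=\widehat{\mathcal G}_t(\theta)+\langle v_t-\widehat\gamma_t(\theta_t),\theta-\theta_t\rangle+\tfrac\rho2\|\theta-\theta_t\|^2 .$$
6. Choose $\theta_{t+1}\in\Theta$ with $\widetilde{\mathcal G}_t(\theta_{t+1})\le\widetilde{\mathcal G}_t(\theta_t^+)$, where $\theta_t^+$ is the projection of $\theta_t-\Lambda^{-1}(\nabla\Phi(\theta_t)+v_t)$ onto $\Theta$.

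The choice in step 6 may be any measurable function of the probes drawn so far. A global minimizer of $\widetilde{\mathcal G}_t$ qualifies, as does the output of any descent method started at $\theta_t^+$.

### 3.2. Computational Considerations

The $N$ solves with $\Psi_t$ serve both (2.3) and $\widehat\gamma_t(\theta_t)$. Steps 2 and 4 each need at most $N$ more, and an exact start needs $m$ solves once. Each solve is followed by one gradient of a bilinear form in $\Psi$. The two new terms add $O(p)$ operations to an evaluation of the surrogate, and only $O(p)$ extra numbers are carried between iterations.

## 4. Analysis

Section 4.1 proves convergence, and Section 4.2 proves optimality.

### 4.1. Convergence Analysis

We use the hypotheses of the main theorem of [1].

**Assumption 4.1.** The set $\Theta$ is compact and convex, and $\Psi\succeq\alpha I$ on $\Theta$ for some $\alpha>0$. The maps $\Psi$, $A\mu_x$ and $\log\pi$ are continuously differentiable near $\Theta$, with Lipschitz derivatives on $\Theta$.

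Products of bounded Lipschitz functions are Lipschitz, so $\nabla\Phi$ is $L_0$-Lipschitz on $\Theta$ for some $L_0$. Choose $L_1,L_2>0$ such that, for $\theta,\theta'\in\Theta$ and unit vectors $u$,
$$\|D\Psi(\theta)[u]\|\le L_1,\qquad\|D\Psi(\theta)[u]-D\Psi(\theta')[u]\|\le L_2\|\theta-\theta'\| .$$
Set $\ell=L_2/\alpha+L_1^2/\alpha^2$ and $L=L_0+m\ell/2$. We measure stationarity by the residual $\mathcal R\ge0$ of [21]:
$$\mathcal R(\theta)^2=-2L\min_{s\in\Theta-\theta}\Big\{\langle\nabla\mathcal F(\theta),s\rangle+\tfrac L2\|s\|^2\Big\}.\tag{4.1}$$
It is continuous, and it equals $\|\nabla\mathcal F(\theta)\|$ when $\theta-\nabla\mathcal F(\theta)/L\in\Theta$. It vanishes exactly when $\theta$ is stationary, that is, when $\langle\nabla\mathcal F(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$.

The majorant (2.2) has an $L$-Lipschitz gradient. So a step of exact MM decreases $\mathcal F$ by at least $\mathcal R(\theta_t)^2/(2L)$, which gives the benchmark
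$$\sum_{t\ge0}\mathcal R(\theta_t)^2\le2L\,(\mathcal F(\theta_0)-\mathcal F^*).\tag{4.2}$$
In Algorithm 3.1 we take
$$\eta=\frac{\sqrt{2\bar p}\;m\ell}{N},\qquad\rho=\frac{mL_2}{\alpha}+4\eta,\qquad\Lambda=L+\rho .\tag{4.3}$$
Throughout, $s_t=\theta_{t+1}-\theta_t$.

#### 4.1.1. General Case

We first consider any iteration whose gradient errors are controlled by its recent steps.

**Proposition 4.2.** Let $\Lambda\ge L$ and $\eta>0$, and let $K\ge1$ be an integer. Suppose that random points $\theta_t\in\Theta$, with $\theta_0$ fixed, and square-integrable random vectors $r_t$ satisfy
$$\mathcal F(\theta_{t+1})-\mathcal F(\theta_t)\le\min_{s\in\Theta-\theta_t}\Big\{\langle\nabla\mathcal F(\theta_t)+r_t,s\rangle+\tfrac\Lambda2\|s\|^2\Big\}-\langle r_t,s_t\rangle-2\eta\|s_t\|^2,\tag{4.4}$$
$$\mathbb E\|r_t\|^2\le\mathbf 1_{\{t<K\}}\,\mathbb E\|r_0\|^2+\frac{\eta^2}{2K}\sum_{j=\max\{0,t-2K\}}^{t-1}\mathbb E\|s_j\|^2 .\tag{4.5}$$
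Let $\Lambda'\ge\Lambda+\eta$ and $\Delta_0\ge\mathcal F(\theta_0)-\mathcal F^*+K\,\mathbb E\|r_0\|^2/\eta$. Then:

(i) $\sum_{t\ge0}\mathbb E\,\mathcal R(\theta_t)^2\le2\Lambda'\Delta_0$.

(ii) Almost surely, $s_t\to0$, $\mathcal F(\theta_t)$ converges, and every accumulation point is stationary.

(iii) If $\mathcal R^2\ge2\mu(\mathcal F-\mathcal F^*)$ on $\Theta$ for some $\mu>0$, then $\mathbb E\,\mathcal F(\theta_t)-\mathcal F^*\le2\Delta_0q^{-t}$, where $q=1+\min\{\mu/\Lambda',1/(5K)\}$.

*Proof.* Apply $|\langle r,s\rangle|\le\|r\|^2/(2\eta)+\eta\|s\|^2/2$ to both inner products with $r_t$ in (4.4). Then take $s$ to be $L/\Lambda'$ times the minimizer in (4.1), which is feasible by convexity. This gives
$$\mathcal F(\theta_{t+1})\le\mathcal F(\theta_t)-\frac{\mathcal R(\theta_t)^2}{2\Lambda'}+\frac{\|r_t\|^2}\eta-\frac{3\eta}2\|s_t\|^2 .\tag{4.6}$$
Each $s_j$ occurs in (4.5) only for $j<t\le j+2K$. Hence, for every $q\ge1$,
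$$\sum_{t<T}q^t\,\mathbb E\|r_t\|^2\le q^{2K}\Big(K\,\mathbb E\|r_0\|^2+\eta^2\sum_{t<T}q^t\,\mathbb E\|s_t\|^2\Big).\tag{4.7}$$
Summing (4.6) and using (4.7) with $q=1$ yields
$$\frac1{2\Lambda'}\sum_{t<T}\mathbb E\,\mathcal R(\theta_t)^2+\frac\eta2\sum_{t<T}\mathbb E\|s_t\|^2\le\Delta_0 .$$
This proves (i).

Together with (4.7), it also shows that $\mathcal R(\theta_t)^2$, $\|s_t\|^2$ and $\|r_t\|^2$ are almost surely summable. By continuity, $\mathcal R$ vanishes at every accumulation point. By (4.6), $\mathcal F(\theta_t)+\eta^{-1}\sum_{j\ge t}\|r_j\|^2$ is nonincreasing, and it is bounded below. This proves (ii).

For (iii), note that $1-\mu/\Lambda'\le1/q$, $q\le6/5$ and $q^{2K}\le e^{2/5}\le3/2$. Subtract $\mathcal F^*$ in (4.6), multiply by $q^{t+1}$, take expectations and sum. By (4.7), the terms in $s_t$ have a nonpositive total. Therefore
$$q^T\big(\mathbb E\,\mathcal F(\theta_T)-\mathcal F^*\big)\le\mathcal F(\theta_0)-\mathcal F^*+\tfrac95K\,\mathbb E\|r_0\|^2/\eta\le2\Delta_0 .\qquad\square$$

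#### 4.1.2. Regularity of the Tracked Surrogate

**Lemma 4.3.** Under Assumption 4.1 and with the parameters (4.3), Algorithm 3.1 satisfies (4.4) and (4.5) with $r_t=v_t-\gamma(\theta_t)$. For the sampled start, $\mathbb E\|r_0\|^2\le m\bar p\,\ell/(2N)$.

*Proof.* *Descent.* For $\theta=\theta_t+s\in\Theta$, let
$$E=\Psi_t^{-1}\big(\Psi(\theta)-\Psi_t-D\Psi(\theta_t)[s]\big),\qquad\text{so that}\quad\|E\|\le\frac{L_2}{2\alpha}\|s\|^2 .$$
Let $\mathcal D(s)=\widetilde{\mathcal G}_t(\theta)-\widetilde{\mathcal G}_t(\theta_t)$. By the definition of the surrogate and by (2.2),
$$\mathcal D(s)=\Phi(\theta)-\Phi(\theta_t)+\langle v_t,s\rangle+\frac1{2N}\sum_iw_i^\top Ew_i+\frac\rho2\|s\|^2,$$
$$\mathcal F(\theta)-\mathcal F(\theta_t)\le\Phi(\theta)-\Phi(\theta_t)+\langle\gamma(\theta_t),s\rangle+\tfrac12\operatorname{tr}E .$$
In each line, the term containing $E$ has absolute value at most $mL_2\|s\|^2/(4\alpha)$. Hence
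$$\mathcal F(\theta)-\mathcal F(\theta_t)+\langle r_t,s\rangle+2\eta\|s\|^2\le\mathcal D(s)\le\langle\nabla\mathcal F(\theta_t)+r_t,s\rangle+\tfrac\Lambda2\|s\|^2 .$$
Over $\Theta-\theta_t$, the right side is minimized at $s=\theta_t^+-\theta_t$. Step 6 gives $\mathcal D(s_t)\le\mathcal D(\theta_t^+-\theta_t)$, and (4.4) follows.

*Variance of one probe.* Let $B:\mathbb R^p\to\mathbb R^{m\times m}$ be linear with $\|B(u)\|\le\beta\|u\|$. Define $Y\in\mathbb R^p$ by $\langle Y,u\rangle=\frac12w^\top B(u)w$. Each coordinate of $Y$ has variance at most $m\beta^2/2$, and $\|Y\|\le m\beta/2$ always. Thus
$$\mathbb E\|Y-\mathbb EY\|^2\le m\bar p\,\beta^2/2 .\tag{4.8}$$
The bound on $r_0$ follows by taking $B(u)=\Psi_0^{-1}D\Psi(\theta_0)[u]$, for which $\beta^2=L_1^2/\alpha^2\le\ell$.

*Accumulated error.* For $t\ge1$, let
$$\xi_t=\widehat\gamma_t(\theta_t)-\widehat\gamma_t(\theta_{t-1})-\gamma(\theta_t)+\gamma(\theta_{t-1}).$$
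Both $\theta_t$ and $\theta_{t-1}$ are determined before batch $t$ is drawn, so the $\xi_t$ are martingale differences. Since $\|\Psi_t^{-1}-\Psi_{t-1}^{-1}\|\le L_1\|s_{t-1}\|/\alpha^2$, the map
$$B(u)=\Psi_t^{-1}D\Psi(\theta_t)[u]-\Psi_{t-1}^{-1}D\Psi(\theta_{t-1})[u]$$
admits $\beta=\ell\|s_{t-1}\|$. By (4.8) and $KN\le2m$,
$$\mathbb E\|\xi_t\|^2\le\frac{m\bar p\,\ell^2}{2N}\,\mathbb E\|s_{t-1}\|^2\le\frac{\eta^2}{2K}\,\mathbb E\|s_{t-1}\|^2 .$$
Step 2 adds $\xi_t$ to the error, and step 3 subtracts $r_{t-K}$. So $r_t=r_0+\sum_{j=1}^t\xi_j$ for $t<K$, and
$$r_t=\sum_{j=(k-1)K+1}^{t}\xi_j\qquad\text{for }kK\le t<(k+1)K,\quad k\ge1 .$$
The summands are orthogonal in $L^2$, which gives (4.5). $\square$

#### 4.1.3. Convergence Analysis for the Tracked M³C Method

**Theorem 4.4 (Convergence with a fixed number of probes).** Let Assumption 4.1 hold, let $1\le N\le m$, and run Algorithm 3.1 with the parameters (4.3). Define
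$$L_N=3L\Big(1+\frac{5\sqrt{\bar p}}N\Big),\qquad\Delta_0=\mathcal F(\theta_0)-\mathcal F^*+\begin{cases}0&\text{(exact start)},\\ m\sqrt{\bar p}/N&\text{(sampled start)}.\end{cases}$$

(i) With probability one, $\mathcal F(\theta_t)$ converges and every accumulation point of $(\theta_t)$ is stationary. If the stationary points are isolated, then $(\theta_t)$ converges almost surely.

(ii) $\displaystyle\sum_{t\ge0}\mathbb E\,\mathcal R(\theta_t)^2\le2L_N\Delta_0$.

(iii) If $\mathcal R^2\ge2\mu(\mathcal F-\mathcal F^*)$ on $\Theta$ for some $\mu>0$, then
$$\mathbb E\,\mathcal F(\theta_t)-\mathcal F^*\le2\Delta_0\Big(1+\min\Big\{\frac\mu{L_N},\frac1{5K}\Big\}\Big)^{-t}.$$

Part (i) contains the conclusion of the main theorem of [1], now with probability one and with $N=1$ allowed. For $N\ge\sqrt{\bar p}$ and an exact start, the bound in (ii) is at most $36L(\mathcal F(\theta_0)-\mathcal F^*)$, which is 18 times (4.2). Thus $\lceil\sqrt p\,\rceil$ probes are always enough for this rate, whatever the number of measurements, the conditioning, the size of $\Theta$ or the target accuracy.

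*Proof.* Since $mL_2/\alpha\le m\ell\le2L$, we have $\eta\le3L\sqrt{\bar p}/N$ and $\Lambda+\eta\le3L+5\eta\le L_N$. Also $K/\eta\le\sqrt2/(\ell\sqrt{\bar p})$, so the sampled start has $K\,\mathbb E\|r_0\|^2/\eta\le m\sqrt{\bar p}/N$. Now apply Lemma 4.3 and Proposition 4.2 with $\Lambda'=L_N$. Finally, a bounded sequence with $s_t\to0$ has a connected set of accumulation points, which gives the last claim in (i). $\square$

### 4.2. Optimality of the Query Complexity

Let $\mathcal P(m,p,\Delta)$ be the class of problems satisfying Assumption 4.1 with
$$\tfrac12I\preceq\Psi\preceq2I,\qquad L_0=m,\qquad L_1=L_2=1,\qquad\mathcal F(\theta_0)-\mathcal F^*\le\Delta .$$
On this class $\alpha=\frac12$, $\ell=6$ and $L=4m$. The diameter of $\Theta$ is not restricted.

An algorithm is given $\Theta$ and $\theta_0$. A *query* consists of $\theta\in\Theta$, $s\in\mathbb R^p$ and $w,w'\in\mathbb R^m$, and it returns
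$$\Psi(\theta)w,\quad\Psi(\theta)^{-1}w,\quad D\Psi(\theta)[s]\,w,\quad\nabla_\theta\big(w'^\top\Psi(\theta)w\big),\quad\Phi(\theta),\quad\nabla\Phi(\theta).$$
Queries may be adaptive and randomized, and all other computation is free. Let $\mathsf Q(m,p,\Delta,\epsilon)$ be the least query budget with which some algorithm, on every problem in the class, returns a point with $\mathcal R\le\epsilon$ with probability at least $1/2$.

**Theorem 4.5 (Optimal complexity).** For all $m,p$ and $\Delta\ge\epsilon^2$,
$$\mathsf Q(m,p,\Delta,\epsilon)=O\big(m\sqrt{\bar p}\,\Delta/\epsilon^2\big),$$
with an absolute constant, and Algorithm 3.1 attains this bound. Conversely, for each integer $\kappa\ge1$ there are $c,C>0$, depending only on $\kappa$, such that
$$\mathsf Q(m,p,\Delta,\epsilon)\ge c\,m\sqrt{\bar p}\,\Delta/\epsilon^2$$
whenever $m\ge C$, $p\ge C\log m$, $m^{-\kappa}\le\epsilon\le c$ and $\epsilon^2\le\Delta\le m$.

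In this range, a method that matches (4.2) up to a constant must therefore make $\Omega(\sqrt{\bar p})$ queries per iteration. For the lower bound, we hide unit vectors in the traces of random matrices, so that learning one vector takes $\Omega(m)$ queries. We then build an objective that forces these vectors to be learned one after another.

#### 4.2.1. Hiding a Vector in Traces

For odd $m=2\bar m+1$, a *random reflection of sign* $\sigma\in\{\pm1\}$ is a matrix $S=U\operatorname{diag}(I_{\bar m},-I_{\bar m},\sigma)U^\top$ with $U$ Haar orthogonal. It satisfies $S^2=I$ and $\operatorname{tr}S=\sigma$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$.

**Lemma 4.6.** Let $m\ge3$ be odd and $d\le m$. Let $S_1,\dots,S_d$ be independent random reflections with independent uniform signs $\sigma_j$, and let $u=\sigma/\sqrt d$.

(i) With probability at least $1-e^{-m}$, we have $\|\sum_ja_jS_j\|\le C\|a\|$ for all $a\in\mathbb R^d$, where $C$ is absolute.

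(ii) Suppose an algorithm makes at most $m/300$ adaptive matrix-vector products with each $S_j$ and outputs at most $M$ vectors in $\mathbb B$. Then the probability that some output $x$ has $\langle u,x\rangle\ge1/4$ is at most $\sqrt M\,e^{-d/100}$.

*Proof.* (i) Fix unit vectors $a$ and $w$. The variable $w^\top S_jw$ is centered. Given $\sigma_j$, it is a 2-Lipschitz function of a uniform point on the sphere, with mean $\sigma_j/m$. So its subgaussian norm is $O(m^{-1/2})$, and the same holds for $\sum_ja_jw^\top S_jw$ [22, Theorem 5.1.4 and Proposition 2.6.1]. Take $1/4$-nets for $a$ and $w$, with at most $9^{2m}$ pairs in total. The supremum over both spheres is at most $8/3$ times the maximum over the nets, and a union bound gives the claim.

(ii) Fix the algorithm's random bits. Let $\mathcal V_j$ be the span of the vectors submitted to $S_j$ and their images. This space is invariant under $S_j$, and $S_j$ is known on it. We may therefore assume that exactly $q_*=\lfloor m/300\rfloor\le\bar m/100$ vectors are submitted to each $S_j$, each a unit vector orthogonal to the current $\mathcal V_j$.

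Fix the signs. We claim that, given the transcript, the restrictions of the $S_j$ to $\mathcal V_j^\perp$ are independent random reflections with signs $\sigma_j$. Suppose this holds when $w$ is submitted to $S_j$ after $q$ earlier products with that matrix. Let $\beta$ be the squared norm of the projection of $w$ onto the $+1$ eigenspace. Then
$$S_jw=(2\beta-1)w+2\sqrt{\beta(1-\beta)}\,w' .$$
By invariance under orthogonal maps of $\mathcal V_j^\perp$ that fix $w$, the vector $w'$ is uniform on the unit sphere of $\mathcal V_j^\perp\cap w^\perp$ and independent of $\beta$. The plane spanned by $w,w'$ contains one eigenvector of each sign. Invariance under the maps that fix this plane proves the claim for the next step.

Let $\nu=(\bar m-q)/2$. The conditional law of $\beta$ is $\mathrm{Beta}(\nu+\frac12,\nu)$ if $\sigma_j=1$, and $\mathrm{Beta}(\nu,\nu+\frac12)$ if $\sigma_j=-1$. The ratio of these densities is $\sqrt{\beta/(1-\beta)}$. Its second moment under the second law is
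$$\frac{\nu}{\nu-1/2}=\frac{\bar m-q}{\bar m-q-1}.$$
Write $\mathbb P_\sigma$ for the law of the transcript, and $\mathbb P_-$ for this law when all signs are $-1$. Multiplying the conditional second moments gives
$$\mathbb E_-\Big[\Big(\frac{d\mathbb P_\sigma}{d\mathbb P_-}\Big)^2\Big]\le\Big(\frac{\bar m}{\bar m-q_*}\Big)^d\le e^{d/99}.$$
Let $\mathcal A_\sigma$ be the event that some output has $\langle\sigma,x\rangle\ge\sqrt d/4$. By Hoeffding's inequality, each transcript lies in $\mathcal A_\sigma$ for at most a fraction $Me^{-d/32}$ of the sign vectors. The Cauchy–Schwarz inequality now gives
$$2^{-d}\sum_\sigma\mathbb P_\sigma(\mathcal A_\sigma)\le e^{d/198}\Big(2^{-d}\sum_\sigma\mathbb P_-(\mathcal A_\sigma)\Big)^{1/2}\le\sqrt M\,e^{d/198-d/64}\le\sqrt M\,e^{-d/100}.\qquad\square$$

#### 4.2.2. A Long Chain in Few Dimensions

The domains below are products of intervals and scaled copies of $\mathbb B$. The ball components of a point $z$, rescaled to $\mathbb B$, are its *registers*. We say that $z$ *hits* $u\in\mathbb R^d$ if $\langle u,x\rangle\ge1/4$ for some register $x$ of $z$.

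**Lemma 4.7.** Let $n,d\ge1$ and $J\ge0$ be integers, and let $W=n^J$. There is such a domain $Z$, of dimension at most $2^{J+2}d$ and with fewer than $2^{J+1}$ registers, with the following property. To any *keys* $u_1,\dots,u_W\in\mathbb R^d$, each a unit vector or zero, one can assign smooth scalar functions $g,V$ and smooth $\mathbb R^d$-valued functions $a_1,\dots,a_W$ on the ambient space. With
$$f=V+\sum_{i=1}^W\langle u_i,a_i\rangle,$$
the following statements hold at each $z\in Z$. The constants $c_J\in(0,1]$ and $C_J$ depend only on $J$.

(a) We have $0\le f,g\le1$. If all keys are unit vectors and $g(z)<1$, there is a $v$ with $z+v\in Z$, $\|v\|\le1$, $Dg(z)[v]\ge0$ and $Df(z)[v]\ge c_J/W$.

(b) If $z$ does not hit $u_i$, then replacing $u_i$ by $0$ leaves $g,V,a_1,\dots,a_W$ unchanged near $z$.

(c) If $z$ does not hit $u_W$, then $g=0$ near $z$. If $i\ge2$ and $z$ hits none of $u_{i-1},\dots,u_W$, then $a_i=0$ near $z$.

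(d) All but at most $2^J$ of the $a_i$ vanish near $z$. For $r=0,1,2$, we have $\|D^rg\|\le C_JW^{-r}$ and $\|D^ra_i\|\le C_J/W$. Moreover $|V|\le C_J$ and $\|DV\|,\|D^2V\|\le C_Jn/W$.

*Proof.* Fix a smooth $\chi$ with $0\le\chi'\le4$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. We use induction on $J$.

For $J=0$, take $Z=\mathbb B$, $g(x)=\chi(\langle u_1,x\rangle)$, $V=\frac12$ and $a_1(x)=x/2$. If $g(x)<1$, then $\langle u_1,x\rangle<3/4$, and $v=(u_1-x)/2$ gives (a) with $c_J=1/16$. The other properties are immediate.

*The construction.* Given level $J$, let
$$Z^+=[0,nW]\times Z\times Z\times nW\mathbb B,$$
and write its points as $(W\tau,z^0,z^1,nWx)$. By this recursion, level $J$ has $2^{J+1}-1$ registers and $2^J-1$ intervals.

Split the $nW$ keys into $n$ consecutive blocks of length $W$. Let $g_k,V_k,f_k$, and $a_i$ for $i$ in block $k$, be the level-$J$ functions of block $k$, evaluated at $z^{k\bmod2}$. Set $g_0=V_0=f_0=1$.

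The weights $\omega_k(\tau)=\chi(\tau-k+1)-\chi(\tau-k)$, $0\le k\le n$, form a partition of unity on $[0,n]$. The support of $\omega_k$ lies in $[k-\frac34,k+\frac34]$. So near any $\tau$, at most two weights are nonzero, and their indices are consecutive. Define
$$G=\sum_k\omega_kg_k,\qquad H=\sum_k\omega_kf_k,\qquad\Gamma=\chi(\omega_ng_n),\qquad y=\langle u_{nW},x\rangle,$$
$$P=9n+9\tau\big(2\chi(G)-1\big)+GH+n\Gamma(1+y),\qquad f^+=\frac P{21n},\qquad g^+=\chi(y).$$
Let $V^+$ be given by the formula for $f^+$ with $V_k$ in place of $f_k$. For $i$ in block $k$, let $a_i^+=G\omega_ka_i/(21n)$. Then $f^+=V^++\sum_i\langle u_i,a_i^+\rangle$.

*Property (a).* We have $0\le P\le21n$ and $|\partial_\tau(GH)|\le8$. Suppose the keys are unit vectors and $g^+<1$. There are four cases.

1. *$\frac14<G<\frac34$.* Since $\sum_k\omega_k(1-g_k)>\frac14$, some $k\ge1$ has $\omega_k>\frac18$ and $g_k<1$. Move only $z^{k\bmod2}$, in the direction given by (a) for block $k$. Every other block of that parity has weight zero. Hence $DG[v]\ge0$, $D\Gamma[v]\ge0$ and $DP[v]\ge G\omega_kDf_k[v]\ge c_J/(32W)$.
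2. *$G\le\frac14$.* Here $\tau>\frac14$, because $G=1$ for $\tau\le\frac14$. We have $\chi(G)=\chi'(G)=0$, and $\partial_\tau\Gamma=0$ because $\omega_ng_n\le G$. So $\partial_\tau P\le-1$. Decreasing the first coordinate by $\frac14$ gives $DP[v]\ge1/(4W)$.
3. *$G\ge\frac34$ and $\tau\le n-\frac14$.* Here $\chi(G)=1$, $\chi'(G)=0$ and $\partial_\tau\Gamma\ge0$, so $\partial_\tau P\ge1$. Increasing the first coordinate by $\frac14$ gives $DP[v]\ge1/(4W)$.
4. *$G\ge\frac34$ and $\tau>n-\frac14$.* Here $\omega_n=1$, $\Gamma=1$ and $y<\frac34$. Move the last component by $(u_{nW}-x)/2$. Then $Dy[v]\ge1/(8nW)$, so $Dg^+[v]\ge0$ and $DP[v]\ge1/(8W)$.

In the first three cases $Dg^+[v]=0$. Dividing by $21n$ proves (a).

*Property (c).* The claim for $g^+$ is immediate. If $i$ is not the first index of its block, the claim for $a_i^+$ is inherited from $a_i$. If $i$ is the first index of block $k\ge2$, then the last keys of blocks $k-1,\dots,n$ are not hit. So $g_{k-1},\dots,g_n$ vanish near the point, and hence so does $G\omega_k$.

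*Property (b).* The only new dependence on a key is through $y$. If $u_{nW}$ is not hit, then $g^+$ and $\Gamma$ vanish near the point, both before and after the replacement.

*Property (d).* At most two blocks have nonzero weight near a point. For $r\le2$, the $r$th derivatives of $\omega_k$, $G$ and $\Gamma$ in the coordinates of $Z^+$ are $O(W^{-r})$, and those of $g^+$ are $O((nW)^{-r})$. Also $\tau\le n$, $\|D\tau\|=1/W$ and $\|Dy\|\le1/(nW)$. The product rule gives $D^ra_i^+=O(1/(nW))$, $V^+=O(1)$ and $DV^+,D^2V^+=O(1/W)$. These are the required bounds for length $nW$. $\square$

#### 4.2.3. Proof of Theorem 4.5

*Upper bound.* Run Algorithm 3.1 with an exact start, $N=\lceil\sqrt{\bar p}\,\rceil$ and $\theta_{t+1}=\theta_t^+$. Return a uniformly chosen iterate among the first $T=\lceil72L\Delta/\epsilon^2\rceil$. Theorem 4.4 gives $\mathbb E\,\mathcal R^2\le\epsilon^2/2$, so $\mathcal R\le\epsilon$ with probability at least $1/2$. Each $\gamma(\theta;w)$ costs two queries, so the total is at most $2m+6NT$.

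*Parameters for the lower bound.* Let $J=4\kappa+3$ and $d=\min\{\lfloor p/2^{J+2}\rfloor,m-1\}$. Let $c_*\in(0,1]$ be a small constant, fixed below. The $O(\cdot)$ constants in the rest of the proof depend only on $J$. Set
$$\lambda=c_*\sqrt d,\qquad h=\frac{2\epsilon}{c_J\lambda},\qquad W_*=\frac{c_*\Delta}{\lambda h^2}=\frac{c_*^2c_J^2\sqrt d\,\Delta}{4\epsilon^2},\qquad n=\lfloor W_*^{1/J}\rfloor,\qquad W=n^J .$$
For $c$ small and $C$ large, the hypotheses give $\lambda h\le c_*$, $h\le1$ and $1\le W_*\le m^{J/2}$. Hence $1\le n\le\sqrt m$ and $2^{-J}W_*\le W\le W_*$.

*The instance.* Draw independent random reflections $S_{ij}$ with uniform signs $\sigma_{ij}$, for $i\le W$ and $j\le d$. If $m$ is even, draw them of order $m-1$ and append a zero row and column. Apply Lemma 4.7 to the keys $u_i=(\sigma_{ij})_j/\sqrt d$.

Let $\Theta=hZ$, padded with dummy coordinates in $[0,1]$ to reach dimension $p$. Fix any $\theta_0\in\Theta$ and write $z=\theta/h$, ignoring the dummy coordinates. Define
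$$\phi_0=-\frac{2\lambda h^2W}mV(z),\qquad(\phi_{ij})_{j\le d}=-c_*h^2W\,a_i(z),$$
$$X=\prod_{i,j}\exp(\phi_{ij}S_{ij}),\qquad\Psi=e^{\phi_0}XX^\top,$$
with the factors in a fixed order. Take $\mu_x=0$, $b=0$ and a uniform hyperprior. Then $\Phi$ is a constant, which we drop, and
$$\mathcal F(\theta)=\frac m2\phi_0+\sum_{i,j}\phi_{ij}\sigma_{ij}=-\lambda h^2Wf(z).\tag{4.9}$$

*Membership in the class.* By (4.9), the initial gap is at most $\lambda h^2W\le\Delta$. Let $\mathcal E$ be the event that Lemma 4.6(i) holds for every $i$, so that $\mathbb P(\mathcal E^c)\le We^{-(m-1)}$. On $\mathcal E$, property (d) gives the following bounds for $\theta$-derivatives of order $r\le2$ along unit directions:
$$\Big\|\sum_{i,j}D^r\phi_{ij}\,S_{ij}\Big\|=O(c_*),\qquad\sum_{i,j}|D^r\phi_{ij}|\le\Sigma_r,\quad\text{where }\Sigma_r=O(\lambda h^{2-r}).$$
Expand $X=I+\sum\phi_{ij}S_{ij}+Y$ as a power series in the $\phi_{ij}$. Since $\|S_{ij}\|\le1$, termwise comparison with $e^s-1-s$ gives
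$$\|Y\|\le e^{\Sigma_0}\Sigma_0^2,\qquad\|DY\|\le e^{\Sigma_0}\Sigma_0\Sigma_1,\qquad\|D^2Y\|\le e^{\Sigma_0}(\Sigma_1^2+\Sigma_0\Sigma_2).$$
All three are $O(\lambda^2h^2)=O(c_*)$. Furthermore, $|\phi_0|=O(c_*\Delta/m)=O(c_*)$, and the first two derivatives of $\phi_0$ are $O(\lambda n/m)=O(c_*)$.

Thus $\Psi-I$ and its first two derivatives are $O(c_*)$. Fix $c_*$ so that they have norm at most $1/2$. On $\mathcal E$, the instance then lies in $\mathcal P(m,p,\Delta)$. It is the Case I model with $A=I$, $R=I/4$ and $Q=\Psi-I/4$.

*A successful output hits the last key.* Suppose $z$ does not hit $u_W$. Then $g(z)=0$, and we take $v$ from (a). Since $c_J\lambda\le L$, the step $s=(c_J\lambda/L)hv$ is feasible. By (4.9),
$$\langle\nabla\mathcal F(\theta),s\rangle+\tfrac L2\|s\|^2\le-\frac{(c_J\lambda h)^2}{2L}.$$
Hence $\mathcal R(\theta)\ge c_J\lambda h=2\epsilon$.

*Simulating a query.* Suppose the scalars $\phi_0,\phi_{ij}$ and their gradients are known. Each $S_{ij}$ occurs in two factors of $\Psi$. On the space where a reflection $S$ acts, $\exp(\phi S)=(\cosh\phi)I+(\sinh\phi)S$, with $\phi$-derivative $S\exp(\phi S)$. Each of the following takes one product with $S$ per factor:

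- forming the partial products of $\Psi w$;
- forming the partial products of $w'^\top\Psi$;
- forming $\Psi^{-1}w$;
- applying the derivative of each factor to its partial product;
- accumulating $D\Psi[s]\,w$ by the product rule.

These vectors also determine $\nabla_\theta(w'^\top\Psi w)$. So a query needs at most 10 products with each $S_{ij}$, and none if $a_i$ vanishes near $z$.

*Each key takes many queries.* Let $m_0=\lfloor(m-1)/3000\rfloor$ and $M=Wm_0$. Consider an algorithm with a budget of fewer than $M$ queries, and fix its random bits. Treat its output as a further query point, repeated if necessary, so that there are exactly $M$ points.

Set $t_0=1$. For $i\ge1$, let $t_i$ be the first index at which a point hits one of $u_i,\dots,u_W$, with $t_i=\infty$ if there is none. Let $\mathcal B_i$ be the event that $u_i$ is hit at an index smaller than $t_{i-1}+m_0$. The $t_i$ are nondecreasing. So if no $\mathcal B_i$ occurs, then $t_i\ge t_{i-1}+m_0$ for all $i$. In that case $t_W>M$, and the output does not hit $u_W$.

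To bound $\mathbb P(\mathcal B_i)$, condition on all $S_{lj}$ with $l\ne i$. Run the algorithm against a modified oracle, which keeps all the matrices but builds $V,a_1,\dots,a_W$ with $u_i$ replaced by $0$. Let $t'$ be the first index at which this run hits one of $u_{i-1},u_{i+1},\dots,u_W$, with $t'=1$ if $i=1$. Stop the run at index $\min\{M,t'+m_0-1\}$.

By (c), $a_i$ vanishes near every point before index $t'$. The stopped run therefore uses at most $10m_0\le(m-1)/300$ products with each of $S_{i1},\dots,S_{id}$, and it depends on their signs in no other way.

By (b), the true and modified runs visit the same points up to and including the first index $t$ that hits $u_i$. On $\mathcal B_i$ this implies $t_{i-1}\le t'$, and so $t<t'+m_0$. Thus the stopped run hits $u_i$. Applying Lemma 4.6(ii) to the list of all its registers gives
$$\mathbb P(\mathcal B_i)\le(2^{J+1}M)^{1/2}e^{-d/100}.$$

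*Conclusion.* If the algorithm succeeded with probability at least $1/2$ on every member of the class, averaging over the instance would give
$$\tfrac12\le\mathbb P(\mathcal E^c)+\sum_i\mathbb P(\mathcal B_i)\le We^{-(m-1)}+W(2^{J+1}M)^{1/2}e^{-d/100}.$$
Since $W\le m^{J/2}$, $p\ge C\log m$ and $m\ge C$, the right side is below $1/4$ for $C$ large. This is a contradiction, so $\mathsf Q\ge Wm_0$. After decreasing $c$, we obtain $\mathsf Q\ge c\,m\sqrt{\bar p}\,\Delta/\epsilon^2$. $\square$

## 5. Conclusions

The growth of the sample size in the convergence theorem of [1] can be removed by correcting the surrogate with a tracked gradient and a proximal term. Under the same hypotheses, one random probe per iteration gives almost sure stationarity, and $\lceil\sqrt{\bar p}\,\rceil$ probes give the standard rate of exact MM. In the range of Theorem 4.5, no algorithm in the matrix-free query model improves the total cost by more than a constant factor.

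The method needs bounds on the regularity constants, as does the sample-size rule of [1], and our analysis assumes exact linear solves. The lower bound does not cover $p<C\log m$. We have not tested the method numerically.
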